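# Speed Limits for Least Squares Price Learning in Linear Cournot Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kreuzmair (2024) shows that when firms in a network of Cournot markets estimate demand intercepts by least squares, expected price errors vanish faster than $t^{-1/2}$. I determine how much faster they can vanish. The model is the same, with identical linear demands, identical quadratic costs and no binding nonnegativity constraints. In every connected network except the complete one, the exponent is below one. For large connected networks in which each firm serves at most $d\ge2$ markets, I find the best possible exponent when the ratio of markets to firms tends to $1/r$ for an integer $r$, or to a proper divisor of $d$. The number of firms in a market is unrestricted. Depending on the parameters, the optimum is attained by small local markets combined with markets that all firms serve, or by a biregular Ramanujan graph. With about as many markets as firms and $d\ge3$, regular expanders are strictly suboptimal.

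**Keywords:** Cournot competition, least squares learning, network design, Alon–Boppana bound

## 1 Introduction

Prices are informative about aggregates, so one expects a market to learn aggregates first. Kreuzmair (2024) makes this precise for firms that sell in several Cournot markets and estimate each demand intercept from their own sales. Expected errors in individual quantities typically decay like $t^{-1/2}$, while those in prices decay like $t^{-\lambda}$ for some $\lambda>1/2$ that depends on the network. That paper computes $\lambda$ for a single market and for the complete network, and compares other networks numerically.

This paper asks how large $\lambda$ can be in the same model. Isolated markets learn quickly, so the question is of interest for connected economies. My first result is a ceiling. If a connected network is not complete and some firm serves only $\delta$ markets, then $\lambda<1-\beta/(2\delta+2\beta)$, where $\beta/2$ is the slope of inverse demand. The complete network has $\lambda\ge1$, which accounts for the jump at the complete network in Kreuzmair's computations.

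The main result solves a design problem. Suppose that each firm can serve at most $d$ markets and that the economy is large. Markets may have any size, from a monopoly to a market containing every firm. I find the optimal exponent when there are asymptotically $r$ firms per market, and when there are asymptotically $\rho$ markets per firm for a proper divisor $\rho$ of $d$.

In the first case, for integers $r\ge2$, each firm should serve one regional market with $r$ firms and use its other links for *global* markets, which all firms serve. In the second case the best of three designs is optimal:

1. local monopolies together with global markets;
2. local duopolies, arranged along an expander, together with global markets;
3. a biregular Ramanujan graph with no global markets.

Each of the three is the best for some parameters. No intermediate market size, mixture of sizes or irregular arrangement does asymptotically better. The limit is also not caused by one negligible mode. With uncorrelated initial errors it holds in a fixed share of all markets and at all dates, up to an arbitrarily small loss in the exponent.

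The learning rule goes back to Tuinstra (2004) and Bischi et al. (2007). Golub and Jackson (2012) relate the speed of averaging dynamics to the spectrum of a network. Huang et al. (2024) bound the speed of Bayesian social learning uniformly over networks. Neither of the latter two papers has firms whose costs tie several markets together.

The closest mathematical results are the Alon–Boppana bound (Nilli, 1991) and its biregular version (Feng & Li, 1996). Hoory (2005), Mohar (2010) and Jiang (2019) extend these to irregular graphs, in terms of prescribed minimum or average degrees. Here the relevant operator is a Laplacian with different masses on firms and markets, the degrees on one side are free, and the bound has to be sharp after optimizing over them. Hubs are known to beat expanders in some related problems: Kolokolnikov (2015) conjectured, and Cioabă et al. (2026) proved, that $K_{2,n-2}$ maximizes algebraic connectivity among graphs of its order and size.

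I use several standard ideas. Testing on distant balls and passing to the universal cover come from the Alon–Boppana literature. The recursion on trees is that of Abou-Chacra et al. (1973), and the periodic cutting of levels is the shifting technique of Baker (1994). Theorem 1 is in the spirit of Fiedler's (1973) minimum degree bound, and the Ramanujan graphs are those of Marcus et al. (2015). The main new step is Lemma A.2, which converts the tree recursion into payments from firms to markets and thereby bounds how many fast-learning markets one firm can support.

Section 2 recalls the model. Section 3 states the limits, Section 4 gives the networks that attain them, and Section 5 compares these networks. Section 6 concludes. The longer proofs are in the Appendix.

## 2 Model

A bipartite graph $\mathcal G$ joins $M$ markets to $J$ firms. Firm $j$ serves a set $\mathcal M_j$ of $M_j$ markets, and market $m$ has $J_m$ firms. The price in market $m$ is $p_t^m=\alpha-\frac\beta2Q_t^m+\varepsilon_t^m$, where $\alpha,\beta>0$, $Q^m_t$ is total supply and the shocks are i.i.d. with mean zero. A firm with total output $Q^j_t$ pays $\frac12(Q_t^j)^2$. It maximizes profit under the perceived prices $a_{t-1}^{m,j}-\frac\beta2q_t^{m,j}$ and then updates

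$$a_t^{m,j}=a_{t-1}^{m,j}+\frac1t\Big(p_t^m+\frac\beta2q_t^{m,j}-a_{t-1}^{m,j}\Big),\qquad t\ge1.$$

Beliefs and quantities are vectors indexed by links. Let $P$ sum such a vector within each market and let $F$ sum it within each firm. Put

$$B=\beta I+F^\top F,\qquad C=\beta P^\top P+F^\top F .$$

The first-order conditions are $a_{t-1}=Bq_t$. In deviations from the steady state,

$$a_t=a_{t-1}-\frac1t\big(Aa_{t-1}-P^\top\varepsilon_t\big),\qquad A=I+\frac\beta2(P^\top P-I)B^{-1}=\frac12\big(I+CB^{-1}\big).\tag{1}$$

This is Kreuzmair's system with the missing links removed. As in that paper, I study the linear recursion (1), which presumes that nonnegativity constraints do not bind, and I measure learning by expected errors.

Choose a basis $v_i$ with $Cv_i=s_iBv_i$ that is orthonormal for the inner product given by $B$. Then $s_i\ge0$, and the eigenvalues of $A$ are $\lambda_i=(1+s_i)/2$. Given $a_0$, the expected price error in period $t+1$ is

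$$\pi_t=-\frac\beta2\sum_i\Pi_t(\lambda_i)\,(v_i^\top a_0)\,Pv_i,\qquad \Pi_t(\lambda)=\prod_{n=1}^t\Big(1-\frac\lambda n\Big).\tag{2}$$

We have $\Pi_t(\lambda)=O(t^{-\lambda})$. For $\lambda<1$ the product is positive, decreasing in $\lambda$, and asymptotic to $t^{-\lambda}/\Gamma(1-\lambda)$.

**Definition 2.1** (Price exponent). $\lambda(\mathcal G)=\min\{\lambda_i:Pv_i\ne0\}$.

Since $s_i=0$ forces $Pv_i=0$, we have $\lambda(\mathcal G)>1/2$. If $\lambda(\mathcal G)<1$, then $\|\pi_t\|$ has exact order $t^{-\lambda(\mathcal G)}$ for almost every $a_0$.

## 3 General Network

### A ceiling for incomplete networks

Let $\mathcal L$ be the Laplacian of $\mathcal G$. For $s\in(0,1)$ put

$$u(s)=\frac{\beta s}{1-s},\qquad W(s)=\operatorname{diag}\big(sI_M,\ u(s)I_J\big),\qquad H(s)=\mathcal L-W(s).$$

**Proposition 3.1.** *If $\mathcal G$ is connected, then $H(s)$ has $1+\#\{i:0<s_i\le s\}$ nonpositive eigenvalues and $1+\#\{i:0<s_i<s\}$ negative eigenvalues.*

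*Proof.* Let $N=\binom{P}{-F}$. Then $\mathcal L=NN^\top$, $\ker N=\ker C$, and

$$C-sB=s\beta\,(N^\top W^{-1}N-I).$$

By Sylvester's law of inertia, $\#\{i:0<s_i\le s\}$ is the number of eigenvalues of $N^\top W^{-1}N$ in $(0,1]$. The matrix $W^{-1/2}\mathcal LW^{-1/2}$ has the same nonzero eigenvalues and a one-dimensional kernel. Subtracting $I$ from it gives a matrix congruent to $H(s)$. The strict count follows in the same way. □

**Theorem 1** (Ceiling). *Let $\mathcal G$ be connected and not complete, and let $\delta=\min_jM_j$. Then $\lambda(\mathcal G)$ is the smallest eigenvalue of $A$ above $1/2$, and*

$$\lambda(\mathcal G)<1-\frac{\beta}{2(\delta+\beta)}.$$

*Proof.* Put $s=\delta/(\delta+\beta)$, so that $u(s)=\delta$, and write $H=H(s)$. Take a firm $j$ of degree $\delta$, and note that $\delta<M$. Let $\mathbf e_j$ be its unit vector and let $f$ be the indicator of all vertices outside $\{j\}\cup\mathcal M_j$. At most $\delta(J-1)$ links leave the support of $f$, so

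$$f^\top Hf\le-s(M-\delta)<0,\qquad \mathbf e_j^\top H\mathbf e_j=\mathbf e_j^\top Hf=0.$$

Suppose $H$ had only one negative eigenvalue. Then it would be positive semidefinite on the $H$-orthogonal complement of $f$. The vector $\mathbf e_j$ lies in this complement and has value zero, so it would be $H$-orthogonal to the complement as well as to $f$. This gives $H\mathbf e_j=0$, which is false. By Proposition 3.1, the smallest positive $s_i$ is therefore below $s$.

If the corresponding $v_i$ had $Pv_i=0$, then $Cv_i=s_iBv_i$ would give $F^\top Fv_i=u(s_i)v_i$ with $0<u(s_i)<\delta$. This is impossible, because the nonzero eigenvalues of $F^\top F$ are the firm degrees. □

The complete network has exponent $1+(J-1)\beta/(2M+2\beta)$ by Proposition 4.2 of Kreuzmair (2024). When $M,J\ge2$, removing any one link thus takes the exponent from above one to below one.

### Firms with limited capacity

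Fix $\beta>0$, an integer $d\ge2$ and a ratio $\rho>0$.

**Definition 3.1** (Admissible sequence). A sequence of connected networks is admissible if $J\to\infty$, $M/J\to\rho$, and $M_j\le d$ for every firm.

Write $\Delta(s)=d-u(s)$. For real $k\ge1$ and $1\le\ell\le d$, let

$$\theta(k,\ell)=\begin{cases}k\ell&\text{if }\min\{k,\ell\}=1,\\ \big(\sqrt{k-1}+\sqrt{\ell-1}\big)^2&\text{otherwise,}\end{cases}$$

and let $s_{k,\ell}\in[0,1)$ solve

$$\Delta(s)=\frac{\theta(k,\ell)}{k-s}.\tag{3}$$

There is exactly one solution. Indeed, the left side minus the right side is nonnegative at $s=0$, because $\theta\le k\ell$, and it decreases strictly to $-\infty$. Since $\theta>0$, the solution is below $d/(d+\beta)$.

I consider two cases and put $\lambda^*=(1+s^*)/2$ in each.

- **Case A.** $\rho=1/r$ for an integer $r\ge2$. Here $s^*=s_{r,1}$.
- **Case B.** $\rho\ge1$ and $K=d/\rho\ge2$. Here $s^*=\max\{s_{1,\rho},\,s_{2,2\rho},\,s_{K,d}\}$.

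**Theorem 2** (Speed Limit). *In Cases A and B, every admissible sequence satisfies $\limsup\lambda(\mathcal G)\le\lambda^*$. In Case A, and in Case B with $\rho=1$ and $d<2\beta+3$, all sufficiently large members satisfy $\lambda(\mathcal G)\le\lambda^*$.*

*Proof.* See Appendices A.1–A.3. □

An exponent describes a fixed network as $t\to\infty$. In a large network, the slowest mode could in principle have almost no effect on prices. The next result shows that the limit is felt regardless of size.

**Theorem 3** (Widespread Slow Learning). *Take an admissible sequence in Case A or B. Let the coordinates of $a_0$ be uncorrelated, with mean zero and variance one. For every $\lambda>\lambda^*$ there is $c>0$ such that, in every sufficiently large member, at least $cM$ markets satisfy*

$$\mathbb E\big[(\pi_t^m)^2\big]\ge c\,t^{-2\lambda}\qquad\text{for all }t\ge1.$$

*Proof.* See Appendix A.4. □

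## 4 Networks with a special structure

### 4.1 Local and global markets

In a *$(k,\ell)$-design*, every firm serves $\ell$ local markets and every local market has $k$ firms. There are also $d-\ell$ global markets, which all firms serve. Thus $M=\ell J/k+d-\ell$.

**Proposition 4.1.** *Let $k$ and $\ell$ be integers with either $\ell=1\le k$, or $k=1\le\ell<d$, or $2\le k\le\ell\le d$. There are arbitrarily large connected $(k,\ell)$-designs with $\lambda(\mathcal G)\ge(1+s_{k,\ell})/2$. Their equilibrium quantities and prices are positive.*

*Proof.* Let $G_0$ be the biadjacency matrix of the local markets. I first choose it so that

$$G_0^\top G_0\preceq\theta(k,\ell)\,I\quad\text{on }\mathbf 1^\perp.\tag{4}$$

If $\min\{k,\ell\}=1$, any choice works, because $\|G_0\|^2=k\ell$. The global markets make the network connected. If $k=\ell=2$, use a circle.

For the other cases I use Theorems 5.5 and 5.6 of Marcus et al. (2015). For all $k,\ell\ge3$, they give arbitrarily large connected $(k,\ell)$-biregular bipartite graphs whose second largest adjacency eigenvalue is at most $\sqrt{k-1}+\sqrt{\ell-1}$. This is (4) when $k\ge3$. When $k=2$ and $\ell\ge3$, place the firms on the vertices of such an $\ell$-regular graph and put one market on each edge. Then $G_0^\top G_0$ is $\ell I$ plus the adjacency matrix, and $\ell+2\sqrt{\ell-1}=\theta(2,\ell)$.

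Now let $s=s_{k,\ell}$, which we may assume is positive. The market block of $H(s)$ is positive definite, and its Schur complement is

$$\Delta(s)I-\frac{G_0^\top G_0}{k-s}-\frac{d-\ell}{J-s}\,\mathbf 1\mathbf 1^\top.\tag{5}$$

By (3) and (4), this matrix is positive semidefinite on $\mathbf 1^\perp$. So $H(s)$ has at most one negative eigenvalue, and Proposition 3.1 gives the bound.

Finally, the equilibrium conditions are $\alpha-\frac\beta2(Q^m+q^{m,j})=Q^j$. They are solved by

$$Q^j=\chi,\qquad q^{m,j}=\frac{2(\alpha-\chi)}{\beta(J_m+1)},$$

where $\chi\in(0,\alpha)$ solves $\chi=\sum_{m\in\mathcal M_j}q^{m,j}$. This equation is the same for every firm. Prices equal $\chi+\frac\beta2q^{m,j}>0$. □

Combining Proposition 4.1 with Theorem 2 solves the design problem.

**Theorem 4** (Optimal Networks). *In Case A, and in Case B with $\rho$ and $K$ integers, the maximum of $\limsup\lambda(\mathcal G)$ over admissible sequences is $\lambda^*$. It is attained by $(r,1)$-designs in Case A. In Case B it is attained by the best of the $(1,\rho)$-, $(2,2\rho)$- and $(K,d)$-designs.*

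### 4.2 As many markets as firms

For $\rho=1$, the three right-hand sides of (3) are

$$\frac1{1-s},\qquad\frac4{2-s},\qquad\frac{4(d-1)}{d-s}.$$

The third is at least the second, strictly so if $d\ge3$. The first is smaller than the second exactly when $s<2/3$. Solving (3) gives the following.

**Corollary 4.2.** *For $\rho=1$ and every $d\ge2$, the optimal exponent is $(1+s^*)/2$, where*

$$s^*=\begin{cases}\dfrac{d-1}{d+\beta}&\text{if }d\le2\beta+3\quad\text{(local monopolies)},\\[3mm] \dfrac{3d+2\beta-4-\sqrt{(d+2\beta)^2-8(d-2)}}{2(d+\beta)}&\text{if }d\ge2\beta+3\quad\text{(local duopolies)}.\end{cases}$$

For $d=2$, an optimal network is a star with one central market and one private market for each firm. For large $d$-regular networks, (5) with $k=\ell=d$ and the Alon–Boppana bound limit the exponent to $(1+s_{d,d})/2+o(1)$. This is strictly below the optimum when $d\ge3$.

## 5 Numerical comparative statics

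The table evaluates $(1+s_{k,\ell})/2$ for the three designs of Case B. The optimum is in bold.

| $\rho$ | $d$ | $\beta$ | Monopolies $(1,\rho)$ | Duopolies $(2,2\rho)$ | Ramanujan $(K,d)$ |
|---|---|---|---|---|---|
| 1 | 3 | 1 | **0.750** | 0.680 | 0.578 |
| 1 | 8 | 1 | 0.889 | **0.911** | 0.902 |
| 2 | 20 | 12 | **0.781** | 0.776 | 0.772 |
| 2 | 20 | 7 | 0.833 | **0.836** | 0.835 |
| 2 | 20 | 1 | 0.929 | 0.964 | **0.967** |

In the first row, the optimal network gains more than three times as much over the baseline $1/2$ as the best regular network does. The last three rows show all three regimes at the same $\rho$ and $d$. As inverse demand flattens, the optimal size of a local market jumps from one firm to two at $\beta\approx8.39$, and from two firms to ten at $\beta\approx5.48$.

## 6 Conclusion

In a connected, incomplete linear Cournot network, the price exponent lies strictly between $1/2$ and $1$. When firms have limited capacity, the best value in a large economy solves one of the quadratic equations (3), under the divisibility conditions of Theorem 4.

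Several questions remain. In Case B the upper bound holds without divisibility, but I do not show that it is then attained. I have not treated a cap on the average number of links per firm. Like the results they sharpen, these concern expected errors at interior solutions, and they do not describe sampling noise or exit from markets.

## References

Abou-Chacra, R., Thouless, D. J., & Anderson, P. W. (1973). A selfconsistent theory of localization. *Journal of Physics C*, *6*, 1734–1752.

Baker, B. S. (1994). Approximation algorithms for NP-complete problems on planar graphs. *Journal of the ACM*, *41*(1), 153–180.

Bischi, G. I., Naimzada, A. K., & Sbragia, L. (2007). Oligopoly games with local monopolistic approximation. *Journal of Economic Behavior & Organization*, *62*(3), 371–388.

Cioabă, S. M., Jayarajan, A., Kannan, M. R., & Roy, R. (2026). *Maximizing the algebraic connectivity of graphs of given order and size: A proof of a conjecture of Kolokolnikov*. arXiv:2608.09879.

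Feng, K., & Li, W.-C. W. (1996). Spectra of hypergraphs and applications. *Journal of Number Theory*, *60*(1), 1–22.

Fiedler, M. (1973). Algebraic connectivity of graphs. *Czechoslovak Mathematical Journal*, *23*(2), 298–305.

Golub, B., & Jackson, M. O. (2012). How homophily affects the speed of learning and best-response dynamics. *Quarterly Journal of Economics*, *127*(3), 1287–1338.

Hoory, S. (2005). A lower bound on the spectral radius of the universal cover of a graph. *Journal of Combinatorial Theory B*, *93*(1), 33–43.

Huang, W., Strack, P., & Tamuz, O. (2024). Learning in repeated interactions on networks. *Econometrica*, *92*(1), 1–27.

Jiang, Z. (2019). On spectral radii of unraveled balls. *Journal of Combinatorial Theory B*, *136*, 72–80.

Kolokolnikov, T. (2015). Maximizing algebraic connectivity for certain families of graphs. *Linear Algebra and its Applications*, *471*, 122–140.

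Kreuzmair, S. (2024). *Learning dynamics in a network of Cournot economies*. Working paper, University of Amsterdam.

Marcus, A. W., Spielman, D. A., & Srivastava, N. (2015). Interlacing families I: Bipartite Ramanujan graphs of all degrees. *Annals of Mathematics*, *182*(1), 307–325.

Mohar, B. (2010). A strengthening and a multipartite generalization of the Alon–Boppana–Serre theorem. *Proceedings of the AMS*, *138*(11), 3899–3909.

Nilli, A. (1991). On the second eigenvalue of a graph. *Discrete Mathematics*, *91*(2), 207–210.

Tuinstra, J. (2004). A price adjustment process in a model of monopolistic competition. *International Game Theory Review*, *6*(3), 417–442.

## A Appendix

Throughout, $s\in(0,1)$ and all firm degrees are at most $d$. For a set $\mathcal M'$ of markets, $\mathcal G'$ is the subgraph formed by these markets, all their links, and the firms on those links. Sums over links refer to $\mathcal G'$. A matrix is "positive definite on $U$" if its principal submatrix on $U$ is.

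The proof of Theorem 2 has three parts. If $H(s)$ is positive definite on all balls of $\mathcal G'$, then its links carry a certificate (A.1). A certificate can exist only if $\mathcal M'$ is small (A.2). Hence many balls are not positive definite, and each contributes a nonpositive eigenvalue (A.3).

### A.1 From local positivity to a certificate

A *certificate at level $\Delta>0$* for $\mathcal M'$ consists of positive numbers $y_e,z_e$ on the links of $\mathcal G'$ such that, for every link $e=(m,j)$,

$$\phi_j:=\Delta-\sum_{e'\ni j}y_{e'}=\frac1{z_e}-y_e>0,\qquad \eta_m:=J_m-s-\sum_{e'\ni m}z_{e'}=\frac1{y_e}-z_e>0.\tag{6}$$

**Lemma A.1.** *Let $\Delta(s)>0$ and let $R\ge1$ be an integer. Suppose $H(s)$ is positive definite on every ball of radius $R$ in $\mathcal G'$. Then $J_m/(J_m-s)<\Delta(s)$ for every $m\in\mathcal M'$, and $\mathcal M'$ has a certificate at every level $\Delta>(1+1/R)^2\Delta(s)$.*

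*Proof.* Put $\omega_m=J_m-s$ and $\omega_j=\Delta(s)$. Replacing the diagonal of $H(s)$ by $\omega$ does not decrease any entry, so it preserves positive definiteness. Restricting to a market and its firms and taking a Schur complement gives the first claim.

Say that a finite tree *lies over* a graph if it is mapped into the graph by a homomorphism that is injective on each neighborhood. Its vertices inherit the types and the values $\omega$ of their images.

On a ball $U$, the Perron–Frobenius theorem gives a positive vector $f$ with $\sum_{v'\in U,\,v'\sim v}f_{v'}\le\omega_vf_v$ for all $v\in U$. Pull $f$ back to a tree lying over $U$ and sum the inequality

$$2\xi_v\xi_{v'}\le\xi_v^2f_{v'}/f_v+\xi_{v'}^2f_v/f_{v'}$$

over its edges. This gives $2\sum_{vv'}\xi_v\xi_{v'}\le\sum_v\omega_v\xi_v^2$ for every real vector $\xi$ on the tree.

Now root any tree lying over $\mathcal G'$ and classify its edges by depth modulo $R+1$. Deleting one class leaves components of height at most $R$, each of which lies over a ball. Averaging over the deleted class gives

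$$\frac R{R+1}\cdot2\sum_{vv'}\xi_v\xi_{v'}\le\sum_v\omega_v\xi_v^2.$$

Multiply the firm coordinates by $1+1/R$. With $\epsilon=\Delta-(1+1/R)^2\Delta(s)>0$, we obtain

$$\sum_{\text{markets }v}\omega_v\xi_v^2+\Delta\sum_{\text{firms }v}\xi_v^2-2\sum_{vv'}\xi_v\xi_{v'}\ \ge\ \epsilon\sum_{\text{firms }v}\xi_v^2.\tag{7}$$

The form on the left is positive definite, since it is also positive on nonzero vectors supported on markets.

Start from $y^0=z^0=0$ and iterate

$$\frac1{y_e^{n+1}}=J_m-s-\sum_{e'\ni m,\,e'\ne e}z_{e'}^n,\qquad \frac1{z_e^{n+1}}=\Delta-\sum_{e'\ni j,\,e'\ne e}y_{e'}^n.$$

Consider the tree of non-backtracking walks of length at most $n$ that start at $m$ (respectively $j$) and do not begin along $e$. Eliminating vertices from the leaves upward shows that each right-hand side is the Schur complement of the form in (7) at the root of this tree. The iterates are therefore well defined and positive, and by induction they increase with $n$.

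On the tree of all such walks from $j$, the Schur complement at the root is $\Delta-\sum_{e\ni j}y_e^n$. It equals the minimum of the form subject to $\xi_{\rm root}=1$, so it is at least $\epsilon$. Hence $y_e^n\le\Delta$ and $z_e^n\le1/\epsilon$. The limits exist and satisfy the equalities in (6), with $\phi_j\ge\epsilon$ and $\eta_m=\phi_jz_e/y_e>0$. □

### A.2 How many markets a firm can support

For $k\ge1$ with $\rho k\ge1$, put

$$\Phi_\rho(k)=\frac{\big(\sqrt{k-1}+\sqrt{\rho k-1}\big)^2}{k-s},\qquad \Phi_\rho(\infty)=(1+\sqrt\rho)^2 .$$

With $\zeta=1/(k-s)$ we have

$$\sqrt{\Phi_\rho}=\sqrt{1-(1-s)\zeta}+\sqrt{\rho+(\rho s-1)\zeta},$$

which is concave in $\zeta$. Thus **the minimum of $\Phi_\rho$ over any interval of $k$ is at an endpoint.** This is why intermediate market sizes never help.

**Lemma A.2.** *Suppose $\mathcal M'$ has a certificate at level $\Delta$. Then $|\mathcal M'|\le\rho J$ under either of the following conditions.*

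*(a) $\rho J_m\ge1$ and $\Delta\le\Phi_\rho(J_m)$ for all $m\in\mathcal M'$.*

*(b) $\rho\ge1/2$, $K=d/\rho\ge2$, and $\Delta\le\min\{\rho/(1-s),\ \Phi_\rho(2),\ \Phi_\rho(K)\}$.*

*Proof.* Call a pair $y,z>0$ a *state* if $\phi=1/z-y$ lies in $(0,\Delta)$. For a state, put $\eta=1/y-z>0$ and

$$x=\frac{1-z}{s+\eta},\qquad w=\frac y{\Delta-\phi}.$$

Every link has a state, and (6) gives the two identities

$$\sum_{e\ni m}x_e=1,\qquad\sum_{e\ni j}w_e=1.\tag{8}$$

Here $w_e>0$, while $x_e$ may be negative. I will let each firm pay at most $\rho$ in total to its markets, in such a way that each market receives at least one.

**Step 1: one link.** *If a state has $x=1/k$ with $k\ge1$, $\rho k\ge1$ and $\Delta\le\Phi_\rho(k)$, then $\rho w\ge x$.*

Put $\ell=1/w$. The definitions give

$$k-s=\frac1y+(k-1)z,\qquad \Delta=(\ell-1)y+\frac1z.$$

If $\ell>\rho k$, the Cauchy–Schwarz inequality gives $(k-s)\Delta\ge(\sqrt{\ell-1}+\sqrt{k-1})^2>(k-s)\Phi_\rho(k)$, a contradiction.

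**Step 2: one market.** The links of market $m$ share the value $\eta=\eta_m$. For fixed $\eta$, the share $x$ is affine and decreasing in $z$, and $\phi=\eta/(z(\eta+z))$ is decreasing in $z$. Moreover,

$$1/w=\Delta(\eta+z)-\eta/z$$

is concave in $z$, so $w$ is convex on the interval where it is positive. Averaging $z$ over the links of $m$, with $\eta$ fixed, therefore gives a state that satisfies

$$\bar x=\frac1{J_m},\qquad\bar\phi\le\max_{j\sim m}\phi_j,\qquad\sum_{e\ni m}w_e\ge J_m\bar w.\tag{9}$$

Under (a), pay $\rho w_e$ along each link. Each firm pays $\rho$ by (8), and each market receives at least one by (9) and Step 1. This proves (a).

From now on assume (b). By the endpoint property, Step 1 applies to every $k\in[2,K]$.

**Step 3: two kinds of firms.** Fix $\phi\in(0,\Delta)$. The states with this $\phi$ are parametrized by $y>0$, and

$$x=X(y)=\frac{y(y+\phi-1)}{g(y)},\qquad g(y)=sy^2+s\phi y+\phi.$$

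Both $z$ and $\eta$ decrease in $y$, so $X'>0$ wherever $X>0$. Also $X(0)=0$ and $X(\infty)=1/s>1$. Thus for each $k\ge1$ there is a unique $y_k$ with $X(y_k)=1/k$.

Let $h(y)=X(y)/y$. Differentiation shows that $h'(y)$ has the sign of

$$s+(1-s)\phi-s(y+\phi-1)^2.\tag{10}$$

Call $\phi$ *low* if $h'(y_2)\ge0$, and *high* otherwise. A firm is low or high according to its $\phi_j$.

*Every value below a low value is low.* To see this, note that at $y=y_2$ we have $1/y=2-s-z$ and $\eta=2-s-2z>0$. So $\phi=1/z-1/(2-s-z)$ is strictly decreasing in $z$. Since $y+\phi-1=1/z-1$, expression (10) is nonnegative exactly when

$$s\cdot\frac{1-2z}{2-s-2z}\cdot\frac{2-s-z}z\le1-s.$$

This holds for $z\ge1/2$. For $z<1/2$ both fractions are positive and decreasing in $z$. Hence, if the inequality holds at some $z$, it holds at all larger $z$, as claimed.

**Step 4: low firms.** *Every state with low $\phi$ satisfies*

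$$\rho w\ge\min\{x,1/2\}.\tag{11}$$

Step 1 at $y_2$ gives $\rho y_2/(\Delta-\phi)\ge1/2$, which proves (11) for $y\ge y_2$. Because $y+\phi-1>-1$, expression (10) is positive while $y+\phi-1\le0$, and it is decreasing afterwards. So $h$ increases on $(0,y_2]$. On that interval, $x=yh(y)\le y/(2y_2)\le\rho w$.

**Step 5: high firms.** *Every high firm satisfies*

$$\sum_{e\ni j}\max\{x_e,0\}\le\rho.\tag{12}$$

Let $y_0$ maximize $h$ on $[y_K,y_2]$, and put $k=1/X(y_0)\in[2,K]$. Since $h'(y_2)<0$, either $h'(y_0)=0$, or $k=K$ and $h'(y_0)<0$.

Let $\tau(y)=\kappa_0+\kappa_1y$ be the tangent to $X$ at $y_0$. Then $\kappa_1>0$ and $\kappa_0=-y_0^2h'(y_0)\ge0$. In both cases $d\kappa_0=\rho k\kappa_0$.

The cubic polynomial $(\tau-X)g$ has a positive leading coefficient, a double root at $y_0$, and the value $\kappa_0\phi\ge0$ at zero. Its third root is therefore nonpositive, so $\tau\ge\max\{X,0\}$ on $y>0$.

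Step 1 at $y_0$ gives $\Delta-\phi\le\rho ky_0$. The firm has at most $d$ links, and their values $y_e$ sum to $\Delta-\phi$. Hence

$$\sum_{e\ni j}\max\{x_e,0\}\le d\kappa_0+\kappa_1(\Delta-\phi)\le\rho k\,\tau(y_0)=\rho.$$

**Step 6: payments.** A low firm pays $\rho w_e$ along each link, and a high firm pays $\max\{x_e,0\}$. By (8) and (12), no firm pays more than $\rho$. By (11), every payment is nonnegative and at least $\min\{x_e,1/2\}$.

Consider first a market with $J_m=1$. Its link has $x_e=1$ and $y_e=1/(1-s)$. A high firm pays one, and a low firm pays $\rho w_e\ge\rho y_e/\Delta\ge1$.

For a market with $J_m\ge2$, there are three cases.

- No low firm has $x_e>1/2$. Then every payment is at least $x_e$, and the total is at least one by (8).
- Two links have $x_e\ge1/2$. These two already pay at least one.
- A low firm has $x_e>1/2$, and all other links have smaller shares. By Step 2 the other firms have smaller $\phi$. By Step 3 they are all low, and so is the averaged state. Since $\bar x=1/J_m\le1/2$, (9) and (11) show that the market receives $\rho\sum_ew_e\ge J_m\rho\bar w\ge1$.

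Summing the payments gives $|\mathcal M'|\le\rho J$. □

### A.3 Proof of Theorem 2

**Proposition A.3.** *Take an admissible sequence in Case A or B, and let $s^*<s<d/(d+\beta)$. There are constants $T$, $R$ and $c>0$ such that every sufficiently large member contains at least $cJ$ pairwise disjoint and non-adjacent vertex sets $U$ with the following properties:*

- *$U$ is connected and contains a market;*
- *$U$ has at most $T^{R+1}$ vertices, each of degree at most $T$;*
- *$H(s)$ is not positive definite on $U$.*

*In Case A, and in Case B with $\rho=1$ and $d<2\beta+3$, the same holds for $s=s^*$.*

*Proof.* I first choose $\rho'<\rho$ and $\Delta>\Delta(s)>0$ to which Lemma A.2 will apply.

In Case B, the inequality $s>s^*$ means that

$$\Delta(s)<\min\{\rho/(1-s),\ \Phi_\rho(2),\ \Phi_\rho(d/\rho)\}.$$

By continuity, condition (b) holds for some $\rho'\in(1/2,\rho)$ and some $\Delta>\Delta(s)$.

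For the last claim, and for all of Case A, write $\rho=1/r$ with $r\ge1$. Since $H(s)$ decreases in $s$, it suffices to treat $s=s^*$. Here $s^*=s_{r,1}>0$, so $\Delta(s)=r/(r-s)$. If $r=1$, then $s<2/3$ by Section 4.2. In either case $s(2r+1)<r(r+1)$, which is equivalent to the first inequality in

$$\frac r{r-s}<\frac{(r+1)^2}{r(r+1-s)}=\Phi_{1/r}(r+1)<\Big(1+\frac1r\Big)^2\le\Phi_{1/r}(\infty).$$

By continuity and the endpoint property, there are $\rho'\in(\frac1{r+1},\frac1r)$ and $\Delta>\Delta(s)$ such that $\Delta\le\Phi_{\rho'}(k)$ for all $k\ge r+1$.

In both situations, choose integers $R\ge1$ and $T\ge d$ with

$$(1+1/R)^2\Delta(s)<\Delta,\qquad d/T<(\rho-\rho')/2.$$

Start with the set $\mathcal M'$ of markets of degree at most $T$. This omits at most $dJ/T$ markets.

As long as $\mathcal G'$ has a ball $U$ of radius $R$ on which $H(s)$ is not positive definite, record $U$ and remove from $\mathcal M'$ all markets within distance $R+2$ of its center. At most $T^{R+3}$ markets are removed in each step. Every vertex of the new $\mathcal G'$ was at distance at least $R+2$ from the center. Since $\mathcal G'$ is always an induced subgraph, the recorded balls are disjoint and non-adjacent in $\mathcal G$. They have the three listed properties.

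Suppose the process stops after $\nu$ steps. Lemma A.1 gives a certificate at level $\Delta$ for the remaining markets. In the second situation it also gives $J_m/(J_m-s)<r/(r-s)$, so that $J_m\ge r+1$. Thus Lemma A.2 applies with $\rho'$, through (b) in the first situation and (a) in the second. It yields

$$\rho'J\ge|\mathcal M'|\ge M-\frac{dJ}T-\nu T^{R+3}.$$

Since $M/J\to\rho$, we have $\nu\ge cJ$ for a constant $c>0$ and all large $J$. □

Two of these sets give a two-dimensional subspace on which $H(s)$ is negative semidefinite. By Proposition 3.1, some $s_i$ lies in $(0,s]$. Large members are not complete, because $M>d$, so Theorem 1 gives $\lambda(\mathcal G)\le(1+s)/2$. Letting $s\downarrow s^*$, or taking $s=s^*$ where this is allowed, proves Theorem 2. □

### A.4 Proof of Theorem 3

We may assume $\lambda<1$. Put $\sigma=2\lambda-1$ and fix $s$ with $s^*<s<\min\{\sigma,d/(d+\beta)\}$. Since $B\preceq(\beta+d)I$, equation (2) gives

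$$\mathbb E[(\pi_t^m)^2]\ge\frac{\beta^2}{4(\beta+d)}\sum_i\Pi_t(\lambda_i)^2(Pv_i)_m^2\ge\frac{\beta^2\,\Pi_t(\lambda)^2}{4(\beta+d)}\sum_{s_i\le\sigma}(Pv_i)_m^2.$$

It suffices to bound the last sum below by a constant for a market $m$ in each set $U$ of Proposition A.3.

Let $\tilde N=\binom{\sqrt\beta P}{-F}$ and

$$Z=\tilde NB^{-1}\tilde N^\top=\sum_i(\tilde Nv_i)(\tilde Nv_i)^\top.$$

The vectors $\tilde Nv_i$ are orthogonal, with squared norms $s_i$. If $\mu$ is the spectral measure of $Z$ at the coordinate $m$, then

$$\beta\sum_{s_i\le\sigma}(Pv_i)_m^2=\int_{[0,\sigma]}x\,d\mu(x).\tag{13}$$

I show that $\mu$ has mass bounded below on $[0,\sigma]$ and little mass near zero.

**Mass on $[0,\sigma]$.** Inverting $B$ firm by firm gives

$$f^\top Zf=\sum_j\min_{\xi_j}\Big[\sum_{n\in\mathcal M_j}(f_n-\xi_j)^2+(\sqrt\beta\,\xi_j-f_j)^2\Big].\tag{14}$$

Carrying out the minimization shows that the off-diagonal entries of $Z$ are nonpositive, and that they are negative on links.

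Take $\xi\ne0$ supported on $U$ with $\xi^\top H(s)\xi\le0$. Put $f_n=\xi_n$ on markets and $f_j=\sqrt\beta\,\xi_j/(1-s)$ on firms. Then (14) gives

$$f^\top Zf-s\|f\|^2\le\xi^\top H(s)\xi\le0.$$

So the principal submatrix $Z_U$ has smallest eigenvalue at most $s$. It is irreducible, and it belongs to a finite set of matrices determined by $T,R,d,\beta$. By the Perron–Frobenius theorem, its lowest unit eigenvector has all entries at least some constant $c_1>0$.

Because the off-diagonal entries of $Z$ are nonpositive, $e^{-\gamma Z}\ge e^{-\gamma Z_U}$ entrywise on $U$ for all $\gamma>0$. Therefore

$$\mu([0,\sigma])+e^{-\gamma\sigma}\ge(e^{-\gamma Z})_{mm}\ge c_1^2e^{-\gamma s}.$$

As $s<\sigma$, a fixed large $\gamma$ gives $\mu([0,\sigma])\ge c_2$ for a constant $c_2>0$.

**Mass near zero.** The mass $\mu([0,\epsilon])$ is the largest value of $f_m^2$ over unit vectors $f$ in the spectral subspace of $Z$ for $[0,\epsilon]$. For such $f$, the bound $B^{-1}\succeq I/(\beta+d)$ gives

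$$\sum_{\text{links }(n,j)}\big(f_n-f_j/\sqrt\beta\big)^2\le\frac{(\beta+d)\,\epsilon}\beta.$$

Take a connected set of $L$ vertices containing $m$, which exists in all large members. One of its vertices has $|f_v|\le L^{-1/2}$, and a path of fewer than $L$ links joins that vertex to $m$. By the Cauchy–Schwarz inequality along the path,

$$|f_m|\le\max\{1,\beta^{-1/2}\}\,L^{-1/2}+\sqrt{L(\beta+d)\epsilon/\beta}.$$

Choose $L$, and then $\epsilon$, so that $\mu([0,\epsilon])\le c_2/2$. The integral in (13) is then at least $\epsilon c_2/2$.

None of these constants depends on the member of the sequence or on $U$. The number of sets $U$ is at least a constant times $J$, and $M/J\to\rho$. Finally, $\Pi_t(\lambda)$ is at least a constant times $t^{-\lambda}$ for all $t\ge1$. This proves the theorem. □
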